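# Conditions for the Convergence of a Homotopy Solution Path for Quasi-monotone Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhao and Li proved that a homotopy solution path of a continuous quasi-monotone complementarity problem is nonempty and bounded under strict feasibility and two properness conditions. They asked whether the path is single-valued and continuous. We remove the properness conditions and prove that the entire path converges to one solution in two cases. In the first, the function is twice continuously differentiable, and the problem is solvable and has a local error bound. In the second, a strictly complementary solution exists, and the function is directionally differentiable and has no zero in the nonnegative orthant. If a strictly complementary solution exists in the first case, the path is single-valued and continuously differentiable near its end point, including that point. Examples show that the question of Zhao and Li has a negative answer under their hypotheses, and that local Lipschitz continuity cannot replace directional differentiability.

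**Keywords:** Complementarity problems, homotopy solution paths, quasi-monotone mappings, error bounds, analytic center.

## 1. Introduction

We write $\|\cdot\|$ for the Euclidean norm, $e$ for the vector of ones, and $R^n_+$, $R^n_{++}$ for the nonnegative and positive orthants. For an index set $I$, the subvector of $x$ is $x_I$, and $x$ is *supported on* $I$ if its other components vanish. Minima of vectors are taken componentwise. The Jacobian of $f$ is $Df$, and $\operatorname{ri}C$ is the relative interior of a convex set $C$.

Given a continuous $f:R^n\to R^n$, the nonlinear complementarity problem NCP($f$) is to find $x$ with
$$x\ge0,\qquad f(x)\ge0,\qquad x^Tf(x)=0.$$
Its solution set is denoted by $S$. A solution is *strictly complementary* if $x+f(x)>0$. Fix an arbitrary $(x^0,y^0)>0$ and put $w_i=x_i^0y_i^0$. Zhao and Li [16] studied a special case of the homotopy of Kojima, Megiddo and Mizuno [7], whose solution sets are
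$$\mathcal T(\mu)=\{(x,y)>0:\ y=\mu f(x)+(1-\mu)y^0,\ \ x_iy_i=(1-\mu)w_i\text{ for all }i\},\quad \mu\in(0,1).\tag{1}$$
We call $\mathcal T$ the path, although it may be multivalued. Four properties are of interest.

- $(P_1)$ $\mathcal T(\mu)\ne\emptyset$ for every $\mu\in(0,1)$.
- $(P_2)$ $\bigcup_{\mu\in[\hat\mu,1)}\mathcal T(\mu)$ is bounded for every $\hat\mu\in(0,1)$.
- $(P_3)$ There is $\bar x\in S$ such that $\sup\{\|(x,y)-(\bar x,f(\bar x))\|:(x,y)\in\mathcal T(\mu)\}\to0$ as $\mu\to1$.
- $(P_4)$ For some $\hat\mu<1$, $\mathcal T$ is single-valued on $(\hat\mu,1)$ and extends to a $C^1$ curve on $(\hat\mu,1]$.

The main theorem of [16] gives $(P_1)$ and $(P_2)$ for a quasi-monotone $f$ with $f(u)>0$ at some $u>0$. It assumes two properness conditions, which require $\max_ix_if_i(x)$ to be unbounded along certain unbounded sequences. It does not address $(P_3)$, and single-valuedness and continuity are left open there.

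The convergence results known to us rely on monotonicity, convexity or a $P_*$ property. For monotone problems, McLinden [9] obtained convergence of the central path under strict complementarity; see also [4, 8]. Monteiro and Zhou [10] treated analytic convex programs. Stoer and Wechs [12] proved analyticity at the end point for infeasible paths of monotone linear problems. Zhao and D. Li [15] proved convergence of a different trajectory for monotone and certain $P_*$ problems. Central paths can fail to converge even in convex optimization [2, 3]. For nonmonotone classes, Zhao and Isac [14] studied nonemptiness and boundedness of a related multivalued path.

For quasi-monotone $f$ we prove the following.

1. Strict feasibility alone gives $(P_1)$ and $(P_2)$, and so does the existence of a Minty solution (Theorem 2.1). This step is elementary.
2. If $f$ is $C^2$, $S\neq\emptyset$ and a local error bound holds, then $(P_1)$–$(P_3)$ hold (Theorem 4.2). Neither strict feasibility nor strict complementarity is needed. If a strictly complementary solution also exists, $(P_4)$ holds (Theorem 5.1).
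3. Suppose that a strictly complementary solution exists. Then $(P_1)$–$(P_3)$ hold if $f$ is directionally differentiable and has no zero in $R^n_+$ (a case of Theorem 4.1). They also hold if $f$ is differentiable and pseudo-monotone, and the limit is then a weighted analytic center (a case of Theorem 3.1).

Items 2 and 3 are the main contribution. The proofs for monotone problems compare a point of the path with a fixed solution and use the size of the resulting inner product. Quasi-monotonicity controls only its sign. We therefore compare with test points that approach the solution set at the same rate as the path.

Section 2 deals with nonemptiness and boundedness. Section 3 locates the limit points when $f$ is differentiable, and Section 4 treats nonsmooth and degenerate problems. Single-valuedness is studied in Section 5. Examples and conclusions occupy Sections 6 and 7.

## 2. Nonemptiness and boundedness of $\mathcal T(\mu)$

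**Definition 2.1.** [6] The function $f$ is *quasi-monotone* if, for all $x,x'\in R^n$, $f(x)^T(x'-x)>0$ implies $f(x')^T(x'-x)\ge0$. It is *pseudo-monotone* if $f(x)^T(x'-x)\ge0$ already implies this conclusion.

**From now on, $f$ is continuous and quasi-monotone.** Put
$$t=\frac{1-\mu}{\mu},\qquad \varphi(x)=\sum_{i=1}^n\,(y_i^0x_i-w_i\log x_i),\qquad W_I=\sum_{i\in I}w_i,$$
and let $\mathcal X(\mu)$ be the set of $x$-components of $\mathcal T(\mu)$. By (1), a point $x>0$ lies in $\mathcal X(\mu)$ if and only if
$$f(x)=-t\nabla\varphi(x),\quad\text{that is,}\quad x_i\,(f_i(x)+ty_i^0)=tw_i\ \text{ for all }i.\tag{2}$$
For such $x$ and any $x'>0$, convexity gives $f(x)^T(x'-x)\ge t(\varphi(x)-\varphi(x'))$. Hence
$$x\in\mathcal X(\mu),\quad x'>0,\quad \varphi(x')<\varphi(x)\quad\Longrightarrow\quad f(x')^T(x'-x)\ge0.\tag{3}$$

A *path sequence* is a sequence $x^k\in\mathcal X(\mu_k)$ with $\mu_k\to1$, and $t_k$ denotes the corresponding value of $t$. A *limit point* is the limit of a convergent path sequence. Under $(P_1)$ and $(P_2)$, property $(P_3)$ means that there is only one limit point. The closed convex set of *Minty solutions* is
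$$M=\{z\ge0:\ f(x)^T(x-z)\ge0\text{ for all }x\ge0\}.$$
Part (a) of the next lemma is standard (see, e.g., [13]).

**Lemma 2.1.** *(a) We have $M\subseteq S$, and every $z\in S$ with $f(z)\ne0$ lies in $M$. Moreover, $f(z)^Tz'=0$ for all $z,z'\in M$.*

*(b) Every limit point lies in $S$. It is either a positive zero of $f$ or a point of $M\setminus R^n_{++}$.*

*Proof.* (a) For $z\in M$ and $x\ge0$ we have $f(z+\lambda(x-z))^T(x-z)\ge0$ for $\lambda\in(0,1]$. Letting $\lambda\to0$ shows that $z\in S$. If $z\in S$ and $f(z)\ne0$, then $f(z)^T(x-z)=f(z)^Tx>0$ for all $x>0$. So $z\in M$ by quasi-monotonicity and continuity. For $z,z'\in M$ we have $0\le f(z)^T(z-z')=-f(z)^Tz'\le0$.

(b) Let a path sequence $x^k$ tend to $\bar x$. By (2), $f(x^k)\ge-t_ky^0$ and $x_i^kf_i(x^k)\to0$, so $\bar x\in S$. If $\bar x>0$, then $f(\bar x)=0$. Otherwise $\varphi(x^k)\to\infty$, and (3) gives $f(x')^T(x'-\bar x)\ge0$ for every $x'>0$. Thus $\bar x\in M$. □

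**Lemma 2.2.** [16, Theorem 2.1] *If $\mathcal T(\mu)=\emptyset$, there are $x^r>0$ with $\|x^r\|\to\infty$ and $\beta_r\in(0,1)$ such that, for all $i$,*
$$\mu f_i(x^r)=\tfrac12\Big(\beta_r-\frac1{\beta_r}\Big)x_i^r+\frac{(1-\mu)\beta_rw_i}{x_i^r}-(1-\mu)y_i^0.$$

**Theorem 2.1.** *Suppose that $M\ne\emptyset$, or that $f(u)>0$ for some $u\ge0$. Then $(P_1)$ holds and $\bigcup_{\mu\in(0,1)}\mathcal T(\mu)$ is bounded. Conversely, if $f$ has no zero in $R^n_{++}$, then $(P_1)$ and $(P_2)$ imply $M\neq\emptyset$.*

*Proof.* There are $z\ge0$ and $r_0\ge0$ such that $f(x)^T(x-z)\ge0$ whenever $x>0$ and $\|x\|\ge r_0$. In the first case take $z\in M$ and $r_0=0$. In the second take $z=u$, and note that $f(u)^T(x-u)>0$ for all large $x>0$.

If $\mathcal T(\mu)$ were empty, the sequence of Lemma 2.2 would satisfy $(x^r)^T(x^r-z)\ge0$ for large $r$. Hence
$$0\le\mu f(x^r)^T(x^r-z)\le(1-\mu)\big(e^Tw-(y^0)^T(x^r-z)\big)\to-\infty,$$
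which is impossible. This proves $(P_1)$.

If $x\in\mathcal X(\mu)$ and $\|x\|\ge r_0$, then (2) gives $\nabla\varphi(x)^T(x-z)\le0$, that is,
$$(y^0)^Tx+\sum_{i=1}^n\frac{w_iz_i}{x_i}\le e^Tw+(y^0)^Tz.\tag{4}$$
So $x$ is bounded independently of $\mu$, and by (1) so is $y$. The converse follows from Lemma 2.1(b). □

Theorem 2.1 contains Theorem 3.1 of [16], without its properness conditions. Note that (4) holds for every $x\in\mathcal X(\mu)$ when $z\in M$.

## 3. Limit points for differentiable functions

When $M\ne\emptyset$, define
$$B=\{i:z_i>0\text{ for some }z\in M\},\qquad N=\{i:f_i(z)>0\text{ for some }z\in M\},$$
and let $J$ consist of the remaining indices. By Lemma 2.1(a), $B\cap N=\emptyset$. Every $z\in M$ is supported on $B$, and $f(z)$ is supported on $N$. Points of $\operatorname{ri}M$ have $z_B>0$, so (4) shows that
$$\bar x_B>0\quad\text{for every limit point }\bar x.\tag{5}$$
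We put $\varphi_B(z)=\sum_{i\in B}(y_i^0z_i-w_i\log z_i)$. This function is strictly convex on $M^\circ=\{z\in M:z_B>0\}$.

**Condition 3.1.** Every $z\ge0$ with $f(z)=0$ satisfies $f(x)^T(x-z)\ge0$ for all $x\in R^n$.

The condition holds if $f$ is pseudo-monotone, and also if $f$ has no zero in $R^n_+$. By Lemma 2.1(a), it implies $S=M$.

The next lemma describes $f$ and its Jacobian on $M$. Related structure results are known for pseudoaffine maps [1] and for gradients on the solution set of a quasiconvex program [5].

**Lemma 3.1.** *Let $f$ be differentiable, let Condition 3.1 hold, and let $M\neq\emptyset$. There are an affine map $g:R^n\to R^n$ and a function $\rho>0$ on $\operatorname{ri}M$ such that*
$$f(z)-Df(z)^T(z'-z)=\rho(z)\,g(z')\qquad(z\in\operatorname{ri}M,\ z'\in M).\tag{6}$$
*In particular, $f=\rho g$ on $\operatorname{ri}M$. For $z'\in M$, the vector $g(z')$ is nonnegative and supported on $N$, and it vanishes if $f(z')=0$. Also $g_N>0$ on $\operatorname{ri}M$.*

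*Proof.* For $z\in M$, let $G_z(z')$ denote the left side of (6). By Lemma 2.1(a), for $z,z'\in M$ and $v\in R^n$,
$$f(z+\varepsilon v)^T(z+\varepsilon v-z')=\varepsilon\,G_z(z')^Tv+o(\varepsilon).\tag{7}$$
Taking $v\ge0$ shows that $G_z(z')\ge0$. If $f(z')=0$, Condition 3.1 allows every $v$, so $G_z(z')=0$. If $N=\emptyset$, we may therefore take $g=0$ and $\rho=1$.

Let $N\ne\emptyset$, and choose $\hat z\in M$ and $j$ with $f_j(\hat z)>0$. The $j$th component of $G_{\hat z}$ is affine, nonnegative on $M$ and positive at $\hat z$. It is thus positive on $\operatorname{ri}M$. Hence $f$ has no zero on $\operatorname{ri}M$, and $\sigma(z)=e^Tf(z)>0$ there.

Fix $z,z'\in\operatorname{ri}M$, and put $x=z+\varepsilon v$ and $x'=z'+\varepsilon v'$. By (7),
$$f(x)^T(x'-x)=\varepsilon\,[f(z)^Tv'-G_z(z')^Tv]+o(\varepsilon),$$
$$f(x')^T(x'-x)=\varepsilon\,[G_{z'}(z)^Tv'-f(z')^Tv]+o(\varepsilon).$$
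The first bracket is a nonzero linear form in $(v,v')$. By quasi-monotonicity, the second is nonnegative wherever the first is positive. So the second is $\kappa$ times the first for some $\kappa\ge0$:
$$f(z')=\kappa\,G_z(z'),\qquad G_{z'}(z)=\kappa f(z).$$
Here $\kappa>0$ because $f(z')\neq0$. The function $\ell(z,z')=e^TG_z(z')/\sigma(z)$ is therefore positive, is affine in $z'$, and satisfies
$$\ell(z,z')\,\ell(z',z)=1,\qquad G_z(z')=\sigma(z)\,\ell(z,z')\,\frac{f(z')}{\sigma(z')}.\tag{8}$$

Take $z^0,z^1\in\operatorname{ri}M$ with midpoint $m$, and write $\ell_i=\ell(z^i,\cdot)$. The first identity in (8), together with affinity in the second argument, gives $\ell(m,\cdot)=2\ell_0\ell_1/(\ell_0+\ell_1)$. So, with $\alpha=\ell_0-\ell_1$ and $\beta=\ell_0+\ell_1$, the function $\alpha^2/\beta=\beta-2\ell(m,\cdot)$ is affine on $\operatorname{ri}M$. Its second derivative along a line equals $2\beta\,((\alpha/\beta)')^2$. Hence $\alpha/\beta$ is constant, and so is $\ell_1/\ell_0$.

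By (8), $G_{z^1}$ is a positive multiple of $G_{z^0}$ on $\operatorname{ri}M$, and by continuity on $M$. This proves (6) with $g=G_{z^0}$.

Since $f=\rho g$ on $\operatorname{ri}M$, the map $g$ is supported on $N$ throughout $M$. For $j\in N$, continuity gives a point of $\operatorname{ri}M$ with $f_j>0$. So the nonnegative affine function $g_j$ is positive on all of $\operatorname{ri}M$. □

On the set where $z_B>0$ and $g_N(z)>0$, define the convex function
$$\Phi(z)=\varphi_B(z)-\sum_{j\in N}w_j\log g_j(z).$$

**Lemma 3.2.** *Under the assumptions of Lemma 3.1, every limit point $\bar x$ lies in $M^\circ$ and satisfies $f_N(\bar x)>0$, $g_N(\bar x)>0$ and*
$$\nabla\Phi(\bar x)^T(\bar x-z)\le W_J\qquad\text{for all }z\in M.\tag{9}$$

*Proof.* Let $x^k\to\bar x$ be a path sequence. Since $S=M$, (5) gives $\bar x\in M^\circ$. It suffices to prove (9) for $z\in\operatorname{ri}M$. Put $\gamma=\nabla\varphi_B(\bar x)^T(z-\bar x)$.

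If $N=\emptyset$, divide $f(x^k)^T(x^k-z)\ge0$ by $t_k$ and use (2). In the limit we obtain $\gamma+W_J\ge0$, which is (9).

Let $N\ne\emptyset$ and $\tau_k=\sum_{j\in N}x_j^k$, so that $\tau_k\to0$. After passing to a subsequence, $x^k_N/\tau_k\to\xi_N$, where $\xi\ge0$ is nonzero and supported on $N$. Then $g(z)^T\xi>0$. For $v$ supported on $N$, put $\tilde x^k=z+\tau_kv$. By (6),
$$f(\tilde x^k)^T(x^k-\tilde x^k)=\tau_k\,\rho(z)\,[g(z)^T\xi-g(\bar x)^Tv]+o(\tau_k).$$
If the bracket is positive, quasi-monotonicity gives $f(x^k)^T(x^k-\tilde x^k)\ge0$ for large $k$. By (2), this reads
$$\sum_{j\in N}\frac{w_jv_j\tau_k}{x_j^k}\le\gamma+W_N+W_J+o(1).\tag{10}$$

Taking for $v$ a small positive multiple of the $j$th unit vector shows that $\xi_j>0$ for each $j\in N$. By (10), the linear form $\sum_{j\in N}w_jv_j/\xi_j$ is then at most $\gamma+W_N+W_J$ on the set $\{v:g(\bar x)^Tv<g(z)^T\xi\}$. Hence $w_j/\xi_j=\kappa g_j(\bar x)$ for all $j\in N$ and some $\kappa>0$. In particular, $g_N(\bar x)>0$.

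Taking the supremum of the form over that set gives
$$\sum_{j\in N}w_j\frac{g_j(z)}{g_j(\bar x)}=\kappa\,g(z)^T\xi\le\gamma+W_N+W_J,$$
which is (9).

Finally, $f(\bar x)\ne0$ by Lemma 3.1. By (2), $f_j(\bar x)=(w_j/\xi_j)\lim t_k/\tau_k$ for all $j\in N$. Since one of these numbers is positive, all are. □

**Theorem 3.1.** *Let $f$ be differentiable and satisfy Condition 3.1, and let NCP($f$) have a strictly complementary solution. Then $(P_1)$–$(P_3)$ hold. The limit $\bar x$ is strictly complementary, and it is the unique minimizer of $\Phi$ over $\{z\in M^\circ:g_N(z)>0\}$.*

*Proof.* We have $M=S\ne\emptyset$ and $J=\emptyset$. Theorem 2.1 gives $(P_1)$ and $(P_2)$. By Lemma 3.2, every limit point is strictly complementary and minimizes $\Phi$ over the stated set. There is only one minimizer, because $\Phi$ is strictly convex on that set. □

## 4. Nonsmooth problems and degenerate problems

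In this section we weaken differentiability and, separately, dispense with strict complementarity. For the second purpose we use the usual local error bound, which holds for every affine $f$ [11].

**Condition 4.1.** Every $z\in S$ has a neighborhood $V$ and a constant $c>0$ such that $\operatorname{dist}(x,S)\le c\,\|\min\{x,f(x)\}\|$ for all $x\in V\cap R^n_+$.

We shall use the inequality $\|\min\{x,f(x)\}\|\le\|f(x)\|$, valid for $x\ge0$.

**Lemma 4.1.** *If $f$ is $C^1$ and Condition 4.1 holds, then either $f$ vanishes on $R^n_+$ or Condition 3.1 holds.*

*Proof.* Suppose that $z\ge0$, $f(z)=0$ and $f(u)^T(z-u)>0$ for some $u\in R^n$. For $(x,u')$ near $(z,u)$, quasi-monotonicity gives $f(x)^T(x-u')\ge0$. Put $x=z+\varepsilon h$ with $h$ arbitrary, divide by $\varepsilon$, and let $\varepsilon\downarrow0$. It follows that $Df(z)^T(z-u')=0$ for all $u'$ near $u$. Hence $Df(z)=0$.

Now let $z\ge0$ be any point with $f(z)=0$ and $Df(z)=0$. Consider the open set
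$$Q=\{x:\ \min_ix_i>\|x-z\|/(2\sqrt n)\}.$$
It contains $z+\varepsilon e$ for every $\varepsilon>0$, and it contains $z$ if $z>0$. Let $x\in Q$ be close to $z$, and let $\hat x$ be a solution nearest to $x$. Then $\|x-\hat x\|\le c\|f(x)\|=o(\|x-z\|)$. Thus $\hat x>0$, and so $f(\hat x)=0$. Since $\|Df\|\le1/(2c)$ near $z$,
$$\|x-\hat x\|\le c\,\|f(x)-f(\hat x)\|\le\tfrac12\|x-\hat x\|.$$
Therefore $x=\hat x$ and $f(x)=0$.

It follows that the interior $O$ of $\{x>0:f(x)=0\}$ is nonempty. At a positive point of its closure both $f$ and $Df$ vanish, so that point lies in $O$ by the same argument. By connectedness, $O=R^n_{++}$. □

Both convergence proofs rest on the following lemma.

**Lemma 4.2.** *Let $D\subseteq M^\circ$ be dense in $M$. Let $K$ be an open convex cone in a Euclidean space $U$, let $\psi:K\to R$ be convex, and put $\Psi(z,u)=\varphi_B(z)+\psi(u)$. Let $(z^1,u^1),(z^2,u^2)\in M^\circ\times K$ satisfy $z^1\ne z^2$ and $\Psi(z^1,u^1)=\Psi(z^2,u^2)=s$. Suppose that maps $a:D\times K\to R^n$ and $b:D\times K\to U$ satisfy*
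$$a(z,u)^T(z-z')+b(z,u)^T(u-u')\ge0\tag{11}$$
*whenever $\Psi(z,u)<s$ and $(z',u')$ is $(z^1,u^1)$, $(z^2,u^2)$ or a point of $M\times\{0\}$. Then there are $z\in D$ and $u^*\in K$ such that $b(z,u)^T(u-u^*)\ge0$ for all $u$ near $u^*$.*

*Proof.* Let $(m,\hat u)$ be the midpoint of the two given points. Strict convexity of $\varphi_B$ gives $\Psi(m,\hat u)<s$. For $\delta\in(0,1)$, the set
$$(1-\delta)m+\delta\{z'\in M:\|z'-m\|\le1\}$$
lies in $M$ and has nonempty interior relative to the affine hull of $M$. It therefore contains a point $z=(1-\delta)m+\delta z^3\in D$.

Put $u^*=(1-\delta)\hat u$. If $\delta$ is small, then $\Psi(z,u)<s$ for all $u$ near $u^*$. Add the inequalities (11) for $(z^1,u^1)$, $(z^2,u^2)$ and $(z^3,0)$ with weights $(1-\delta)/2$, $(1-\delta)/2$ and $\delta$. The terms containing $a$ cancel, and the assertion remains. □

We call $f$ *directionally differentiable* at $z$ if $f'(z;v)=\lim_{\tau\downarrow0}(f(z+\tau v)-f(z))/\tau$ exists in $R^n$ for every $v$.

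**Theorem 4.1.** *Let NCP($f$) have a strictly complementary solution $x^*$ with $f(x^*)\ne0$. Suppose that the points of $M$ at which $f$ is nonzero and directionally differentiable are dense in $M$. Then $(P_1)$ and $(P_2)$ hold, and at most one limit point is not a positive zero of $f$. Moreover:*

*(i) If $f$ has no zero in $R^n_{++}$, then $(P_3)$ holds.*

*(ii) If $(x(\theta),\mu(\theta))$ is continuous on $[0,1)$, $x(\theta)\in\mathcal X(\mu(\theta))$ and $\mu(\theta)\to1$ as $\theta\to1$, then $x(\theta)$ converges to a solution.*

*Proof.* Since $x^*\in M$, Theorem 2.1 applies. Also $J=\emptyset$, $N\ne\emptyset$ and $f_N(x^*)>0$. Let $D$ be the intersection of the given dense set with $M^\circ$; it is still dense in $M$. Let $U$ be the space of vectors supported on $N$, and put
$$K=\{v\in U:v_N>0\},\qquad\psi(v)=-\sum_{j\in N}w_j\log v_j.$$

Let a path sequence $x^k$ tend to a point $\bar x$ that is not a positive zero. Then $\bar x\in M^\circ$ by Lemma 2.1(b) and (5). Passing to a subsequence, choose positive $\tau_k\to0$ such that $x_N^k/\tau_k\to\xi_N$, with $\xi\in U\setminus\{0\}$. For $(z,v)\in D\times K$, put $\tilde x^k=z+\tau_kv>0$. Then
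$$\varphi(x^k)-\varphi(\tilde x^k)\to\Psi(\bar x,\xi)-\Psi(z,v),$$
where $\Psi(\bar x,\xi)$ is read as $+\infty$ if $\xi\notin K$. If this limit is positive, (3) gives $f(\tilde x^k)^T(\tilde x^k-x^k)\ge0$ for large $k$. Dividing by $\tau_k$, and using that $f(z)$ is supported on $N$, we obtain
$$f'(z;v)^T(z-\bar x)+f(z)^T(v-\xi)\ge0.\tag{12}$$
In the same way, $f(\tilde x^k)^T(\tilde x^k-z')\ge0$ shows that (12) holds with $(\bar x,\xi)$ replaced by any $(z',0)$, $z'\in M$.

If $\xi\notin K$, then (12) holds on all of $D\times K$. Choose $z\in D$ so near $x^*$ that $f_N(z)>0$, replace $v$ by $\varepsilon v$, and let $\varepsilon\downarrow0$. This gives $f(z)^T\xi\le0$, a contradiction. Hence $\xi\in K$.

Replacing $\tau_k$ by $\tau_k/\lambda$ changes $\xi$ to $\lambda\xi$ and adds $-W_N\log\lambda$ to $\Psi(\bar x,\xi)$. So if there were two different such limit points, we could make their values of $\Psi$ equal. Lemma 4.2, with $a=f'(z;v)$ and $b=f(z)$, would give $z\in D$ such that $f(z)^T(v-v^*)\ge0$ for all $v\in U$ near some $v^*$. Then $f(z)=0$, contrary to the definition of $D$. This proves the first assertion and (i).

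For (ii), let $\Gamma$ be the closure of $\bigcup_\mu\mathcal X(\mu)$ in $R^n_{++}$. We claim that $\varphi$ is injective on $\Gamma$. If $x\ne x'$ in $\Gamma$ had equal values, strict convexity would give
$$\nabla\varphi(x)^T(x'-x)<0\quad\text{and}\quad\nabla\varphi(x')^T(x-x')<0.$$
These inequalities persist at nearby points of the path, and by (2) they contradict quasi-monotonicity there.

Suppose that $\varphi(x(\theta))$ has no limit, finite or infinite. Then it takes some value greater than $\min\varphi=\varphi(x^0)$ along a sequence $\theta_k\to1$. All $x(\theta_k)$ are then one point $x\neq x^0$. As $\nabla\varphi(x)\ne0$, (2) forces $\mu(\theta_k)$ to be constant, which is impossible.

So the limit exists. If it is finite, the bounded curve $x(\theta)$ has only one accumulation point, by injectivity. If it is infinite, no accumulation point is positive, and the first assertion applies. □

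We now come to the main result. The scales $t$ and $\sqrt t$ in its proof are those familiar from monotone linear problems [12].

**Theorem 4.2.** *Let $f$ be $C^2$, let $S\ne\emptyset$, and let Condition 4.1 hold. Then $(P_1)$–$(P_3)$ hold.*

*Proof.* If $f$ vanishes on $R^n_+$, then $\mathcal X(\mu)=\{x^0\}$ and there is nothing to prove. Otherwise Lemma 4.1 gives Condition 3.1. So $S=M$, and Theorem 2.1 and Lemmas 3.1 and 3.2 apply. If $J=\emptyset$, the points of $\operatorname{ri}M$ are strictly complementary, and Theorem 3.1 completes the proof.

Assume that $J\ne\emptyset$. Let $U$ be the space of pairs $(p,v)\in R^n\times R^n$ with $p_N=0$ and $v$ supported on $N$. Put $D=\operatorname{ri}M$ and
$$K=\{(p,v)\in U:p_J>0,\ v_N>0\},\qquad\psi(p,v)=-\sum_{i\in J}w_i\log p_i-\sum_{j\in N}w_j\log v_j.$$

*Step 1: the form of a path sequence.* Let $x^k\to\bar x$ be a path sequence. By (2),
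$$|\min\{x_i^k,f_i(x^k)\}|\le\sqrt{t_kw_i}+t_ky_i^0.$$
By Condition 4.1, the projection $z^k$ of $x^k$ onto $M$ satisfies $\|x^k-z^k\|=O(\sqrt{t_k})$. With $\tau_k=t_k$, write
$$x^k=z^k+\sqrt{\tau_k}\,p^k+\tau_kv^k,\qquad(p^k,v^k)\in U.\tag{13}$$
The vectors $p^k$ are bounded, so we may assume that $p^k\to\bar p$.

For $j\in N$, (2) and Lemma 3.2 give $v^k_j\to\bar v_j=w_j/f_j(\bar x)>0$. For $i\in J$ we have $f_i(z^k)=0$, and so $f_i(x^k)=O(\sqrt{t_k})$. Hence
$$p_i^k=\frac{w_i\sqrt{t_k}}{f_i(x^k)+t_ky_i^0}$$
is bounded below by a positive constant. Thus $(\bar x,\bar p,\bar v)\in M^\circ\times K$.

Using $\tau_k=t_k/\lambda^2$ in (13) instead changes $(\bar p,\bar v)$ to $(\lambda\bar p,\lambda^2\bar v)$ and adds $-(W_J+2W_N)\log\lambda$ to $\Psi$. So $\Psi(\bar x,\bar p,\bar v)$ can be given any prescribed value.

*Step 2: test points.* For $(z,p,v)\in D\times K$, put $\tilde x^k=z+\sqrt{\tau_k}\,p+\tau_kv$. This point is positive for large $k$, and
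$$\varphi(x^k)-\varphi(\tilde x^k)\to\Psi(\bar x,\bar p,\bar v)-\Psi(z,p,v).$$
Taylor's formula gives
$$f(\tilde x^k)=f(z)+\sqrt{\tau_k}\,Df(z)p+\tau_ka+o(\tau_k),\qquad a=Df(z)v+\tfrac12D^2f(z)[p,p].$$
By Lemma 3.1, both $f(z)$ and $Df(z)^T(z-z^k)$ are supported on $N$. Therefore
$$f(z)^T(z-z^k)=f(z)^T(p-p^k)=(Df(z)p)^T(z-z^k)=0.$$
It follows that $f(\tilde x^k)^T(\tilde x^k-x^k)/\tau_k$ converges to
$$a^T(z-\bar x)+(Df(z)p)^T(p-\bar p)+f(z)^T(v-\bar v).\tag{14}$$
By (3), this number is nonnegative if $\Psi(z,p,v)<\Psi(\bar x,\bar p,\bar v)$. The same computation with $z'\in M$ in place of $x^k$ shows that it is nonnegative when $(\bar x,\bar p,\bar v)$ is replaced by $(z',0,0)$.

*Step 3: uniqueness of the limit point.* Suppose that there are two limit points, and make their values of $\Psi$ equal as in Step 1. Apply Lemma 4.2, with $b$ the orthogonal projection of $(Df(z)p,f(z))$ onto $U$. We obtain $z\in\operatorname{ri}M$ and $(p^*,v^*)\in K$ such that
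$$(Df(z)p)^T(p-p^*)+f(z)^T(v-v^*)\ge0$$
for all $(p,v)\in U$ near $(p^*,v^*)$.

Taking $p=p^*$ gives $f_N(z)=0$. By Lemma 3.1, this is possible only if $N=\emptyset$. Then $f(z)=0$ and $p$ is unrestricted. Take $p=p^*-\varepsilon Df(z)p^*$, divide by $\varepsilon$, and let $\varepsilon\downarrow0$. This gives $Df(z)p^*=0$.

For small $\varepsilon>0$, the point $x=z+\varepsilon p^*$ is therefore positive, and $f(x)=o(\varepsilon)$. But $\operatorname{dist}(x,S)\ge\varepsilon p_i^*$ for $i\in J$, and $p_i^*>0$. This contradicts Condition 4.1. □

## 5. Single-valuedness of $\mathcal T(\mu)$

When the error bound and strict complementarity hold together, the question raised in [16] has a positive answer near $\mu=1$.

**Theorem 5.1.** *Let $f$ be $C^r$ with $r\ge2$, let Condition 4.1 hold, and let NCP($f$) have a strictly complementary solution. Then $(P_4)$ holds, and the extended curve is $C^{r-1}$ on $(\hat\mu,1]$. It is real analytic there if $f$ is real analytic.*

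*Proof.* As before, we may assume that $f$ does not vanish on $R^n_+$, so that Condition 3.1 holds. By Theorem 3.1, the path converges to a point $\bar x$ with $\bar x_B>0$ and $f_N(\bar x)>0$, and $J=\emptyset$. We identify $R^B$ with the vectors supported on $B$. Let $L\subseteq R^B$ be the span of $M-M$, let $L'$ be its orthogonal complement in $R^B$, and put $A=Df(\bar x)_{BB}$.

*Step 1: the kernel of $A$.* Since $f_B=0$ on $M$, we have $L\subseteq\ker A$. If $d\in\ker A$, then $\min\{x,f(x)\}=o(\varepsilon)$ at $x=\bar x+\varepsilon d$. By Condition 4.1, $d$ lies in the tangent cone of $M$ at $\bar x$, which is contained in $L$. So this cone and $\ker A$ both equal $L$. In particular, $\bar x\in\operatorname{ri}M$.

By (6),
$$Df(z)^Td=-\rho(z)\,(Dg)d\qquad(z\in\operatorname{ri}M,\ d\in L),\tag{15}$$
and this vector is supported on $N$. Hence the range of $A$ is orthogonal to $L$, and $A$ maps $L'$ bijectively onto itself.

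*Step 2: rescaling.* Write $x\in\mathcal X(\mu)$ as $x=z+tu$, with $z\in\bar x+L$ and $u\in L^\perp$. For $\mu$ near $1$ we have $z\in\operatorname{ri}M$, so $f_B(z)=0$. Then (2) becomes $E(z,u,t)=0$, where
$$E_i=\int_0^1(Df(z+\theta tu)u)_i\,d\theta-\frac{w_i}{z_i+tu_i}+y_i^0\qquad(i\in B),$$
$$E_j=u_j\,(f_j(z+tu)+ty_j^0)-w_j\qquad(j\in N).$$

As $\mu\to1$, the following limits are uniform over $x\in\mathcal X(\mu)$. We have $z\to\bar x$ and $u_j\to w_j/f_j(\bar x)$ for $j\in N$. The matrix $\int_0^1Df(z+\theta(x-z))\,d\theta$ tends to $Df(\bar x)$. Since $u_B\in L'$ and $A$ is injective on $L'$, the equation $E_B=0$ shows that $u_B$ converges as well. Thus $(z,u,t)\to(\bar x,\bar u,0)$ for some $\bar u$. The map $E$ is $C^{r-1}$ near this point and vanishes at it.

*Step 3: nonsingularity.* At $t=0$ we have $E_j=\rho(z)g_j(z)u_j-w_j$ for $j\in N$. Together with (15), this gives, for $d\in L$,
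$$d_B^TE_B(z,u,0)=\nabla\Phi(z)^Td-\sum_{j\in N}E_j(z,u,0)\,\frac{((Dg)d)_j}{g_j(z)}.\tag{16}$$
Let $(\dot z,\dot u)\in L\times L^\perp$ lie in the kernel of the derivative of $E(\cdot,\cdot,0)$ at $(\bar x,\bar u)$. Differentiating (16) gives $d^T\nabla^2\Phi(\bar x)\dot z=0$ for all $d\in L$. The Hessian is positive definite on $L$, so $\dot z=0$. The equations indexed by $N$ then give $\dot u_N=0$. Those indexed by $B$ give $A\dot u_B=0$, so $\dot u_B=0$.

By the implicit function theorem, the zeros of $E$ near $(\bar x,\bar u,0)$ form one $C^{r-1}$ curve $(z(t),u(t),t)$, which is analytic if $f$ is. By Step 2 and $(P_1)$, $\mathcal X(\mu)=\{z(t)+tu(t)\}$ for $\mu$ near $1$. The assertion for $y$ follows from (1). □

## 6. Examples

In both examples $n=2$, $x=(p,q)^T$, $x^0=(2,1)^T$ and $y^0=(1,1)^T$. Equation (2) then reads
$$f_1(x)=t\,(2/p-1),\qquad f_2(x)=t\,(1/q-1).\tag{17}$$
The first example answers the question of [16] in the negative. It also shows that Condition 4.1 cannot be dropped from Theorem 5.1.

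**Example 6.1.** Let
$$h(p)=\int_1^p\exp\big(-(s-1)^{-2}\big)\sin^2\frac1{s-1}\,ds,\qquad f(x)=\exp\big(2(p-2)^2\big)\,(h(p),1)^T.$$
The function $h$ is $C^\infty$ and strictly increasing. So $f$ is a positive multiple of a monotone map, and hence is pseudo-monotone. The only solution is $(1,0)^T$, and it is strictly complementary. Also $f(x^0)>0$, and $\max_ix_if_i(x)\to\infty$ as $\|x\|\to\infty$ in $R^2_{++}$. Thus all hypotheses of [16, Theorem 3.1] hold.

The first equation of (17) holds for $p>0$ exactly when $p\in(1,2)$ and
$$t=\chi(p):=\exp\big(2(p-2)^2\big)\,\frac{p\,h(p)}{2-p}.$$
The second equation then determines $q>0$. We have $\chi(1+)=0$ and $\chi(2-)=\infty$. At $p_k=1+1/(k\pi)$ the derivative $h'$ vanishes, so $(\log\chi)'(p_k)\to-2$.

For large $k$, the value $\chi(p_k)$ is therefore taken at least three times. Hence $\mathcal T(\mu)$ has at least three points for values of $\mu$ arbitrarily close to $1$. Moreover, $\mathcal T$ has no continuous selection on any interval $(\hat\mu,1)$, since such a selection would make $\chi$ monotone on an interval $(1,1+\delta)$.

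The second example uses oscillating level curves, in the spirit of [2, 3].

**Example 6.2.** Choose a nondecreasing $C^\infty$ function $\theta:R\to[0,1]$ that vanishes on $(-\infty,1]$, has $\theta''>0$ on $(1,4)$, and has $\theta''$ bounded. Choose a convex $C^\infty$ function $\zeta\ge0$ that vanishes exactly on $(-\infty,3]$ and has $\zeta''\ge\sup|\theta''|$ on $[4,\infty)$. Put
$$m(c)=\frac{c\,\sin^2(\log c)}{4(1+c)}\ \ (c>0),\qquad m(c)=0\ \ (c\le0),$$
$$Y(c,p)=c-m(c)\theta(p)-\zeta(p).$$
Then $0\le m\le1/4$, and $m$ has Lipschitz constant $1/2$. So $Y$ is concave in $p$, and increasing in $c$ with slope at least $1/2$. The equation $q=Y(c,p)$ thus defines a locally Lipschitz function $c(x)$. Define the locally Lipschitz map
$$f(x)=\big(m(c(x))\,\theta'(p)+\zeta'(p),\ 1\big)^T.$$

By concavity, for $x'=(p',q')^T$,
$$f(x)^T(x'-x)\le Y(c(x'),p')-Y(c(x),p').\tag{18}$$
Hence $f(x)^T(x'-x)\ge0$ implies $c(x')\ge c(x)$. By (18) with $x$ and $x'$ exchanged, this in turn implies $f(x')^T(x'-x)\ge0$. So $f$ is pseudo-monotone. It has no zero, $S=M=[0,3]\times\{0\}$, and every nonzero solution is strictly complementary.

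For $1\le p\le2$ and $0<c<1$, the point with $q=c-m(c)\theta(p)$ satisfies (17) if and only if $t=q/(1-q)$ and
$$m(c)\,\theta'(p)=\frac q{1-q}\Big(\frac2p-1\Big).\tag{19}$$
For $c=\exp(-k\pi)$, the value $p=2$ solves (19). So $(2,0)^T$ is a limit point.

For $c=\exp(-(k+\frac12)\pi)$, the left side of (19) is smaller than the right side at $p=1$ and larger at $p=2$. So there is a root in $(1,2)$. Dividing (19) by $c$ shows that any accumulation point $\bar p$ of these roots satisfies
$$\theta'(\bar p)=(4-\theta(\bar p))(2/\bar p-1).$$
Since $\theta'(2)>0$, we have $\bar p\ne2$, and $(P_3)$ fails. Thus local Lipschitz continuity cannot replace directional differentiability in Theorem 4.1.

Two $C^\infty$ variants show the role of the other hypotheses. Let $\eta(s)=\exp(-1/s)$ for $s>0$ and $\eta(s)=0$ otherwise, and let $r(x)=q+\zeta(p)$. Then $r(x)$ and $c(x)$ have the same sign, and $3c/4\le r\le c$ where they are positive. On $\{r>0\}$ the map $f$ is smooth, and near $\{r=0\}$ each of its derivatives is locally bounded by a power of $1/r$. Also $f=(0,1)^T$ for $p\le1$. Hence
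$$\hat f=\eta(r)f\qquad\text{and}\qquad\tilde f=(\eta(r)+\eta(1-p))f$$
are $C^\infty$ and quasi-monotone. Both multipliers are bounded, and positive on $R^2_{++}$. So the set $M$ and the two limit points are unchanged.

- The map $\hat f$ is pseudo-monotone, by (18), and NCP($\hat f$) is solvable. So strict complementarity cannot be dropped from Theorem 3.1, and Condition 4.1 cannot be dropped from Theorem 4.2.
- The map $\tilde f$ has no positive zero. It has the strictly complementary solution $(1/2,0)^T$, at which it is nonzero, but it vanishes on $[1,3]\times\{0\}$. So Condition 3.1 cannot be dropped from Theorem 3.1, nor the nonvanishing requirement from Theorem 4.1.

## 7. Conclusions

For quasi-monotone problems, the path of [16] is nonempty and bounded under strict feasibility alone. It converges for every solvable $C^2$ problem with a local error bound. It also converges under strict complementarity, subject to the conditions on differentiability and on the zeros of $f$ in Theorem 3.1 or Theorem 4.1(i). The hypotheses of [16] do not make the path single-valued, whereas those of Theorem 5.1 do so near $\mu=1$. We have not determined whether $C^1$ smoothness suffices in Theorem 4.2, or whether the path in that theorem is smooth in $\sqrt{1-\mu}$ when strict complementarity fails, as it is for monotone linear problems [12].
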